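\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}

\title{Lower and Upper Bounds on the Horizon Dependence of\\
Parallel Methods for Nonconvex Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the global convergence guarantee of adaptive overlapping temporal decomposition (AOTD) can be improved as the horizon $N$ grows. We consider fully actuated linear dynamics and nonconvex, nonnegative stage costs that have three bounded derivatives and confine the state to a ball. The cost of a method is the number of rounds of $N$ parallel stage evaluations it needs to bring the Euclidean KKT residual below $\varepsilon$. AOTD with fixed, suitably chosen penalties needs $\Theta(N/\varepsilon^2)$ rounds in the worst case. At fixed tolerance and fixed state dimension $n_x\ge2$, with the control dimension allowed to grow, we prove that \emph{every} randomized method needs $\Omega(N^{1-4/(3n_x+10)})$ rounds. This holds even when the KKT point is unique and its reduced Hessian is uniformly positive definite. Conversely, a deterministic decomposition with unrestricted computation between rounds needs $O(N^{1-4/(3n_x+34)})$ rounds for every control dimension. The optimal exponent of the horizon is therefore $1-4/(3n_x)+O(n_x^{-2})$. When the control and state have the same dimension, $\Omega(N^{n_x/(n_x+12)})$ rounds are still necessary.
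\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the number of sequential steps needed to solve the optimal control problem (OCP)
\begin{equation}\label{eq:ocp}
\min_{\{x_k\},\{u_k\}}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)
\qquad\text{s.t.}\qquad x_{k+1}=f_k(x_k,u_k),\quad x_0=\bar x_0,
\end{equation}
with states $x_k\in\R^{n_x}$, controls $u_k\in\R^{n_u}$ and nonconvex costs. The regime of interest has a long horizon $N$ and a fixed state dimension. The goal is an \emph{$\varepsilon$-KKT point}, a primal--dual pair at which the gradient of the Lagrangian has Euclidean norm at most $\varepsilon$.

Overlapping temporal decomposition treats \eqref{eq:ocp} by solving short, overlapping windows in parallel. It rests on the exponential decay of sensitivity, whose constants do not depend on $N$ \cite{NA}. This decay gives local convergence of the Schwarz scheme \cite{NSAZ}, and global convergence when the windows are used inside sequential quadratic programming \cite{NAK}. Bhan, Mahoney and Na \cite{BMN} recently introduced \emph{adaptive overlapping temporal decomposition} (AOTD), which selects the overlaps and local accuracies online. They prove that its KKT residual tends to zero and that its local rate is linear. On their Burgers example, where $n_x=n_u=24$, it takes about four outer iterations at both $N=10{,}000$ and $N=50{,}000$. One may therefore hope to sharpen their global theorem to an iteration count that is independent of $N$, or logarithmic in $N$, perhaps after changing the method.

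General complexity theory does not decide this question. When the dynamics can be eliminated, cubic regularization needs $O(N\varepsilon^{-3/2})$ iterations \cite{NP}. That rate is optimal for unstructured functions \cite{CDHS}, even with parallel queries \cite{ZHTS}. However, the hard functions in those papers mix all variables through a random rotation or partition, whereas the past and future of an OCP interact through only $n_x$ numbers. Placing an independent hard function in each stage cannot force more than $O((N/\varepsilon^2)^{3/4})$ iterations, since each stage can then be solved separately to tolerance $\varepsilon/\sqrt N$. The fixed-dimension theory \cite{Vavasis,BM,HZ,ZHTS} does not apply either, because the number of variables grows with $N$. Bounds in terms of $N$ and $n_x$ are known for dual dynamic programming \cite{ZS}, but they concern global optimality and particular algorithms with exact stage solves. We know of no earlier result that locates the exponent of $N$ for KKT points at fixed state dimension.

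We show that the hoped-for improvement is impossible, and we determine nearly all of the improvement that is possible. The obstruction is a wave of descent that travels along the horizon. Each stage, once optimized, moves the next state to a hidden position that unlocks the next stage. A parallel method can get ahead of the wave only by guessing such a position. The same picture suggests a remedy: since the state space is small, a window can be prepared in advance for every wave that might reach it.

\emph{Contributions.} We work in the class of Section~\ref{sec:class}, which has fully actuated linear dynamics, bounded derivatives and confined states. We count rounds of $N$ stage evaluations, and we also allow larger rounds in the theorems.
\begin{enumerate}
\item \emph{The rate of AOTD.} With fixed, suitably chosen penalties, its worst case is $\Theta(N/\varepsilon^2)$ rounds, whatever overlaps it selects (Proposition~\ref{prop:aotd}).
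\item \emph{A lower bound for all methods.} For fixed $\varepsilon$ and $n_x\ge2$, and $n_u$ growing with $N$, every method needs $\Omega(N^{1-4/(3n_x+10)})$ rounds (Theorem~\ref{thm:lower}). The hard problems have a unique, uniformly nondegenerate KKT point.
\item \emph{A lower bound with all dimensions fixed.} For fixed $\varepsilon$ and $n_u=n_x\ge1$, every method needs $\Omega(N^{n_x/(n_x+12)})$ rounds (Theorem~\ref{thm:small}).
\item \emph{A sublinear upper bound.} For fixed $\varepsilon$, $O(N^{1-4/(3n_x+34)})$ rounds suffice for every $n_u$ (Theorem~\ref{thm:upper}). The method solves auxiliary nonconvex problems globally, so this bounds evaluations and not arithmetic.
\end{enumerate}

\emph{Paper organization.} Section~\ref{sec:prelim} sets up the model and analyzes AOTD. Section~\ref{sec:construction} builds the hard problems. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:conclusion} states what remains open. All proofs are in Appendices~\ref{app:prelim}--\ref{app:upper}.

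\emph{Notation.} We write $n=n_x$ and $X=N/\varepsilon^2$, and we assume $0<\varepsilon\le1$. Norms are Euclidean for vectors and operator norms for derivatives. The closed unit ball of $\R^n$ is $\mathbb B$, and $(a;b)$ stacks two vectors. Intervals of stages contain integers only. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $n$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Class}\label{sec:class}

Let $n_u\ge n$ and $E=[\,\mathbb I\ \ 0\,]\in\R^{n\times n_u}$. In \eqref{eq:ocp} we take
\[
f_k(x,u)=Eu,\qquad \bar x_0=0,\qquad g_N=0 .
\]
On a feasible trajectory $u_k=(x_{k+1};w_k)$, where $w_k\in\R^{n_u-n}$ is free. Let $F(u)$ be the cost of the feasible trajectory with controls $u$. Its variables are $x_1,\dots,x_N$ and $w_0,\dots,w_{N-1}$. The class $\cF(N,n_x,n_u)$ consists of the problems that satisfy two assumptions.

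\begin{assumption}[Uniform bounds]\label{as:smooth}
Each $g_k$ is three times continuously differentiable, $g_k\ge0$, $g_k(0)\le1$, and $\|\nabla^jg_k\|\le1$ everywhere for $j=1,2,3$.
\end{assumption}

\begin{assumption}[State confinement]\label{as:confine}
For $1\le k\le N$, we have $x_k^T\nabla_{x_k}F(u)\ge0$ whenever $\|x_k\|\ge1$.
\end{assumption}

These dynamics are controllable in one step, with Gramian $EE^T=\mathbb I$. Assumption~\ref{as:confine} says that leaving $\mathbb B$ never lowers the cost. Lower bounds for $\cF$ hold for every larger class of OCPs.

Let $z$ collect the stage variables $z_k=(x_k;u_k)$ and $x_N$, and let $g(z)=\sum_kg_k(z_k)$. The constraints are $Gz=(x_0;x_1-Eu_0;\dots;x_N-Eu_{N-1})=0$, and the Lagrangian is $\cL(z,\lambda)=g(z)+\lambda^TGz$.

\begin{lemma}[Residual and reduced gradient]\label{lem:reduce}
If $z$ has controls $u$, then $\|\nabla F(u)\|\le2\|\nabla\cL(z,\lambda)\|$ for every $\lambda$. If $z$ is feasible, $\lambda_k=-\nabla_xg_k(z_k)$ for $k<N$, and $\lambda_N=0$, then $\|\nabla\cL(z,\lambda)\|=\|\nabla F(u)\|$.
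\end{lemma}

\subsection{Rounds of Evaluations}

We use the parallel oracle model of Nemirovski \cite{Nem}, applied to the stage costs. An \emph{evaluation} names a stage $k$ and a point $z_k$, and returns the value and all existing derivatives of $g_k$ there. A \emph{round} consists of at most $qN$ simultaneous evaluations, for a given integer $q\ge1$. They may be distributed over the stages in any way and need not form a trajectory. Computation and communication between rounds are free. The output counts as one further round.

Let $\cR_q(N,\varepsilon;n_x,n_u)$ be the least number of rounds in which some randomized algorithm finds an $\varepsilon$-KKT point, with probability greater than $1/2$, for every problem in $\cF(N,n_x,n_u)$.

With $q=1$, the model contains AOTD and the method of \cite{NAK} at one round per trial step. Their overlaps, linear solvers and inner passes cost nothing. It also contains centralized Newton methods, and Schwarz or ADMM schemes when the iterations of their nonlinear local solvers are counted.

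\subsection{The Rate of AOTD}

AOTD keeps the Hessian if its restriction to the null space of $G$ is at least $\gamma_{\rm RH}\mathbb I$. Otherwise we use the modification suggested in \cite{BMN}, which adds $(\gamma_{\rm RH}+\|H_k\|)\mathbb I$ to each stage block $H_k$. Let $s^\tau$ be the resulting Newton step at iteration $\tau$, and let
\[
\cL_\eta=\cL+\tfrac{\eta_1}2\|\nabla_\lambda\cL\|^2+\tfrac{\eta_2}2\|\nabla_z\cL\|^2 .
\]
The overlaps and local tolerances are adapted until the composed direction $\tilde s^\tau$ passes two tests. These tests imply \cite[Section 3.4 and proof of Lemma 3]{BMN}
\begin{equation}\label{eq:tests}
\|\tilde s^\tau-s^\tau\|\le\|s^\tau\|,\qquad
(\nabla\cL_\eta^\tau)^T\tilde s^\tau\le-\tfrac{\eta_2}2\|\nabla\cL^\tau\|^2 .
\end{equation}
The step size $\alpha^\tau\le1$ is then chosen by Armijo backtracking on $\cL_\eta$. The penalties change only when the second test fails. By \cite[Lemma 3]{BMN}, this never happens if $\eta_1\eta_2$ is large enough and both $\eta_2$ and the initial accuracy parameter are small enough.

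\begin{proposition}[Worst-case rate of AOTD]\label{prop:aotd}
Suppose AOTD starts at the origin and its penalties keep fixed values with $\eta_1\eta_2\ge8$. On every problem in $\cF$, it reaches an $\varepsilon$-KKT point within $CX$ rounds. If $X\ge50$, some problem in $\cF(N,1,2)$ requires at least $cX$ iterations. Here $c$ and $C$ depend only on $\gamma_{\rm RH}$, the penalties and the line-search parameters.
\end{proposition}

The factor $\varepsilon^{-2}$ is familiar for line-search Newton methods \cite{CGT}, and cubic regularization improves it. The rest of the paper is about the factor $N$.

\section{Main Construction}\label{sec:construction}

\subsection{Keys and Gates}

Each stage will contain a chain in which one link must be completed before the next becomes visible. This device comes from Carmon, Duchi, Hinder and Sidford \cite{CDHS}. The new task is to continue the chain through an $n$-dimensional state, while hiding as much as the derivative bounds permit.

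Fix a smooth, nonincreasing function $\psi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For vectors of any dimension, define
\begin{gather*}
\omega(y)=\sqrt{1+\|y\|^2},\qquad \psi(y)=\psi_0(\|y\|^2),\qquad \chi(y)=\psi(2y)(1-\|y\|^2),\\
\phi_\theta(y)=\omega(y-\theta)-\omega(y)-10 .
\end{gather*}
For $\|\theta\|\le10$ we have $-20\le\phi_\theta\le0$. Adding $\phi_\theta$ to $\omega$ moves the minimizer from $0$ to $\theta$.

Choose integers $T,\ell\ge1$, and set
\[
r=T^{-1/3},\qquad m=\lceil\log_2(2T^{1+n/2})\rceil .
\]
Let $\mathcal A$ be a maximal $5r^{3/2}$-separated subset of $\frac12\mathbb B$. Let $\Theta$ be a maximal $5$-separated subset of the ball of radius $10$ in $\R^m$. Comparing volumes gives
\begin{equation}\label{eq:codes}
|\mathcal A|\ge10^{-n}T^{n/2},\qquad |\Theta|\ge2^m .
\end{equation}
Cut the horizon into consecutive \emph{segments} of $\ell$ stages, the last possibly shorter. Put $a_k=0$ if $k$ starts a segment or $k=N$. Draw all other $a_k\in\mathcal A$, and all $\theta_{k,j}\in\Theta$ with $1\le j\le2T$, independently and uniformly. We call these random vectors \emph{keys}.

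The control of a stage is $u=(x^+;y_0;y_1;\dots;y_{2T})$, where $x^+,y_0\in\R^n$ and $y_j\in\R^m$ for $j\ge1$. Define
\[
\xi_{k,0}=(y_0-a_k/\sqrt r)/r,\qquad \xi_{k,j}=y_j/r-\theta_{k,j}\ \ (j\ge1),\qquad \psi_{k,j}=\psi(\xi_{k,j}).
\]
Gate $(k,j)$ is \emph{open} if $\|\xi_{k,j}\|\le1$, and then $\psi_{k,j}=1$. As an exception, if $k$ starts a segment we set $\psi_{k,0}\equiv1$ and declare gate $(k,0)$ open.

\subsection{Stage Costs}

Let $\bar\psi_k=\frac1T\sum_{j=T+1}^{2T}\psi_{k,j}$ and $u_k^*=(a_{k+1};a_k/\sqrt r;r\theta_{k,1};\dots;r\theta_{k,2T})$. Define
\begin{equation}\label{eq:hard}
\begin{aligned}
h_k(x,u)={}&\omega(x-\sqrt r\,y_0)
+r^3\sum_{j=1}^{2T}\Big[\omega(y_j/r)+\psi_{k,j-1}\,\phi_{\theta_{k,j}}(y_j/r)\Big]\\
&+4\Big[\omega(x^+)+\bar\psi_k\,\phi_{a_{k+1}}(x^+)\Big]-\chi(u-u_k^*),
\end{aligned}
\end{equation}
and set $g_k=(h_k+121)/C_0$ for a large absolute constant $C_0$.

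The first term acts as a lever. It lets a gate of width $r$ in $y_0$ read the state at the finer resolution $r^{3/2}$. The second term is the chain, each link of which lowers the cost by about $1/T$. The third term uses the second half of the chain to steer the next state to $a_{k+1}$, so the first half reveals nothing about that key. The last term makes the solution uniformly nondegenerate.

\begin{lemma}[Properties of the construction]\label{lem:hard}
For a sufficiently large absolute constant $C_0$ and every choice of keys, the following hold.
\begin{enumerate}
\item The problem belongs to $\cF(N,n,2n+2Tm)$.
\item If a segment has a gate that is not open, then the gradient of $F$ with respect to the controls of that segment has norm at least $r^2/(7C_0)$.
\item The function $F$ is coercive. There is exactly one KKT point, and its reduced Hessian is at least $C_0^{-1}\mathbb I$.
\end{enumerate}
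\end{lemma}

\begin{remark}\label{rem:assumptions}
Run AOTD on these problems as in Proposition~\ref{prop:aotd}, with $\gamma_{\rm RH}<1/C_0$. Then all six assumptions of \cite{BMN} hold, with curvature, controllability and derivative constants independent of $N$. Only compactness and the vanishing of the Hessian modification need comment. Coercivity of $F$ and inequality \eqref{eq:merit} below keep the iterates bounded, and hence also the trial steps. The iterates then converge to the unique KKT point, near which the modification is inactive.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Progress per Round}

A random problem is \emph{$(K,L,p)$-gated} if it has $K$ disjoint segments with the following structure. Each segment has independent keys, grouped into levels $1,\dots,L$, which are also independent of all costs outside the segment. For each key there is a rule, depending only on that key, that says which evaluations in its segment \emph{touch} it. We require two properties.
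\begin{itemize}
\item[(G1)] For each fixed evaluation, the expected number of keys it touches is at most $p$.
\item[(G2)] In each segment, $g_k=\sum_{j=0}^Lg_{k,j}$, where $g_{k,j}$ is determined by the segment's keys of level at most $j+1$. For $j\ge1$, the term $g_{k,j}$ vanishes near every point that touches no key of level $j$.
\end{itemize}
We regard an output with controls $u$ as $N$ evaluations along the feasible trajectory generated by $u$.

\begin{lemma}[Unfinished segments]\label{lem:game}
Run any algorithm for $R$ rounds on a $(K,L,p)$-gated problem, where
\[
R\le\min\Big\{L,\ \frac K{32\,pqN}\Big\}.
\]
With probability at least $1/2$, there are at least $K/2$ segments in which the output touches no key of level $L$.
\end{lemma}

The proof uses the standard comparison with a truncated oracle, as in \cite{WWSMS,ZHTS}. The two terms correspond to following a chain from its start and entering it at a guessed position. A similar balance appears in parallel graph search \cite{UY}.

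\subsection{Fixed State Dimension}

The construction \eqref{eq:hard} has $L\asymp\ell T$ and $p=O(T^{-n/2})$. By Lemma~\ref{lem:hard}, on the order of $\varepsilon^2T^{4/3}$ unfinished segments keep the residual above $\varepsilon$. Optimizing over $T$ gives the main result.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge2$ and $1\le q\le X^{(3n-6)/8}$. For some $n_u\le CX^{3/4}\log(2X)$,
\[
\cR_q(N,\varepsilon;n,n_u)\ \ge\ c\,\min\Big\{N\varepsilon^{-3/2},\ X\,(qX^2)^{-2/(3n+10)}\Big\}.
\]
The bound holds even for algorithms that need only succeed on problems with the properties in Lemma~\ref{lem:hard}(3).
\end{theorem}

For $q=1$ the second term is $(N/\varepsilon^2)^{1-4/(3n+10)}$. By Remark~\ref{rem:assumptions}, the local linear rate of \cite[Theorem 2]{BMN} applies to these problems. Nevertheless, the phase before that rate sets in can be almost as long as the horizon. No choice of overlap, merit function, Hessian modification or randomized linear solver avoids this.

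\subsection{Fixed State and Control Dimensions}

Polynomial growth in $N$ does not require many controls. With one link per stage, the same mechanism works for the dynamics $x_{k+1}=u_k$.

\begin{theorem}[Equal dimensions]\label{thm:small}
For all $n\ge1$ and $q\ge1$,
\[
\cR_q(N,\varepsilon;n,n)\ \ge\ c\,\min\Big\{N,\ X\,(qX^2)^{-6/(n+12)}\Big\}.
\]
\end{theorem}

For $q=1$ and fixed $\varepsilon$, this gives $\Omega(N^{1/13})$ for scalar problems, and $\Omega(N^{2/3})$ at the dimensions of the Burgers example in \cite{BMN}. Here we do not claim a uniform bound on the reduced Hessian at the solution. In both theorems the hard costs are time-varying and depend on $N$, $\varepsilon$ and $q$.

\section{A Nearly Matching Upper Bound}\label{sec:upper}

We now construct a decomposition that stops waves of descent at its knots. As in AOTD, the overlap is adaptive. Here it is selected separately for each boundary state, by charging a small price for each stage of overlap. Fix a scale $r\in(0,1/5]$.

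\subsection{Cubic Models and Local Descent}

A \emph{path} $v$ on a stage interval $I=[k_1,k_2)$ consists of states $x_{k_1},\dots,x_{k_2}\in\mathbb B$ and inputs $w_k$ for $k\in I$, with $x_0=0$ if $k_1=0$. Write $z_k(v)=(x_k;x_{k+1};w_k)$ and $F_I(v)=\sum_{k\in I}g_k(z_k(v))$.

Let $s$ be stage $k$ of an evaluated path. For $\kappa\in\{1,2\}$, define the cubic model \cite{NP} with center $s$ by
\[
m^\kappa_{k,s}(z)=g_k(s)+\nabla g_k(s)^T(z-s)+\tfrac12(z-s)^T\nabla^2g_k(s)(z-s)+\kappa\|z-s\|^3 .
\]
We set the model to $+\infty$ if the $w$-components of $z$ and $s$ are more than $1$ apart. On paths where it is finite, $\rho=\|z-s\|\le3$, and Taylor's theorem gives
\begin{equation}\label{eq:model}
(\kappa-\tfrac16)\rho^3\le m^\kappa_{k,s}(z)-g_k(z)\le(\kappa+\tfrac16)\rho^3,
\qquad \|\nabla m^\kappa_{k,s}(z)-\nabla g_k(z)\|\le7\rho^2 .
\end{equation}
The \emph{displacement} of a path from centers $(s_k)$ is $\sum_k\|z_k(v)-s_k\|^3$.

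\begin{lemma}[Stationarity certificate]\label{lem:cert}
Let $1\le A\le11$, and let $v$ be a path on $I$ with displacement at most $Ar^3$ from centers $(s_k)$. Put $\mathsf m(v')=\sum_{k\in I}m^2_{k,s_k}(z_k(v'))$. Let $\cV$ be a set of variables $x_k,w_k$ of $F$ that occur in no stage outside $I$. Suppose $\mathsf m(v')\ge\mathsf m(v)-2r^4$ for every path $v'$ that differs from $v$ only in $\cV$. Then $\|\nabla_\cV F_I(v)\|\le43Ar^2$.
\end{lemma}

The routine \textsc{Descend} takes a path on $I$ and lower semicontinuous end costs $V_\pm:\mathbb B\to[0,\infty]$ that are finite at the ends of that path. After evaluating the path, it repeats the following step. It globally minimizes
\[
V_-(x_{k_1})+\sum_{k\in I}m^2_{k,s_k}(z_k)+V_+(x_{k_2})
\]
over paths, with centers on the current path. It then evaluates the minimizer and makes it current. It stops after the first step whose displacement is at most $r^3$.

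By \eqref{eq:model}, each step lowers $\Phi=V_-+F_I+V_+$ by at least its displacement. The number of paths evaluated is therefore at most
\begin{equation}\label{eq:descend}
2+(\Phi_{\rm start}-\Phi_{\rm end})/r^3 .
\end{equation}

\subsection{Decomposition with Priced Overlaps}

Take $M\ge2$ windows with knots $n_i=\lfloor iN/M\rfloor$, $0\le i\le M$. Put $B=\lceil7r^{-4}\rceil$, and suppose $\ell=\lfloor N/M\rfloor>2B$. Each interior knot has a \emph{zone} $[n_i-B,n_i+B)$. The stages outside the zones form $M$ \emph{gaps}. Steps 1--3 run in all zones in parallel.

\medskip\noindent\underline{Step 1:} \textbf{Reference path.}
Run \textsc{Descend} on the zone, with end costs that hold both end states at $0$. The first run starts from the zero path. Call the result $\bar v$.

\medskip\noindent\underline{Step 2:} \textbf{Boundary responses.}
We describe the right half $I=[n_i,n_i+B)$; the left half is its mirror image. For $1\le b\le B$ and $x\in\mathbb B$, let $\cP_b(x)$ be the set of paths on $I$ that end at $x$ and agree with $\bar v$ in
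\begin{equation}\label{eq:pinned}
x_k\ \ (k\le n_i+B-b)\qquad\text{and}\qquad w_k\ \ (k<n_i+B-b).
\end{equation}
Thus the neighboring gap may alter $b$ stages of the zone. Begin with the sets of centers $S_{k,1}=\{z_k(\bar v)\}$, and define
\begin{equation}\label{eq:table}
V_b^\kappa(x)=\min\Big\{\sum_{k\in I}m^\kappa_{k,s_k}(z_k(v)):\ v\in\cP_b(x),\ s_k\in S_{k,b}\Big\}.
\end{equation}
For $b=1,\dots,B-1$ in turn, take the finite set $Y_b$ of Lemma~\ref{lem:net} and evaluate its chosen minimizing paths. Add their stages to $S_{k,b}$ to obtain $S_{k,b+1}$.

\medskip\noindent\underline{Step 3:} \textbf{Acceptance.}
Suppose one of the halves has $V_B^2(x)\le F_I(\bar v)-2$ for some $x$. Replace that half of $\bar v$ by a minimizing path, reset its outer state to $0$, and return to Step 1 from this path. Otherwise accept, and give each half the end cost
\begin{equation}\label{eq:price}
V(x)=\min_{1\le b\le B}\big\{V_b^2(x)+br^4\big\}.
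\end{equation}

\noindent\underline{Step 4:} \textbf{Independent solves and composition.}
Run \textsc{Descend} from the zero path on all gaps in parallel. Use the end costs \eqref{eq:price} of the adjacent half-zones, and zero end costs at times $0$ and $N$. Fill each half-zone with a path that attains \eqref{eq:table}--\eqref{eq:price} at the resulting boundary state. Evaluate the composed trajectory, and output it with the multipliers of Lemma~\ref{lem:reduce}.

\subsection{Round Complexity}

The first lemma shows that boundary states need only be resolved at scale $r^{3/2}$. This is the scale at which the lever in \eqref{eq:hard} hides its keys, which is why the two bounds nearly agree. The proof adapts the sampling of positions and normals used to approximate convex bodies \cite{Dudley,BI}.

\begin{lemma}[Few responses suffice]\label{lem:net}
The minima in \eqref{eq:table} are attained and continuous in $x$. Without further evaluations, one can choose a set $Y_b\subset\mathbb B$ with $|Y_b|\le(171r^{-3/2})^n$, and a minimizing path for $V_b^1(x')$ for each $x'\in Y_b$, so that Step 2 yields
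\[
V_{b+1}^2(x)\le V_b^1(x)+4r^3\qquad\text{for all }x\in\mathbb B .
\]
\end{lemma}

\begin{lemma}[The overlap never reaches the knot]\label{lem:stop}
After acceptance, for every $x\in\mathbb B$, each minimizer $b$ in \eqref{eq:price} satisfies $b<B$. Each corresponding minimizer of $V_b^2(x)$ has displacement at most $5r^3$.
\end{lemma}

Whatever happens in one gap, the trajectory at the knot therefore stays fixed, and the next gap is unaffected. Guarding a region by sampling its boundary is also the idea of gradient flow trapping \cite{BM}. Here only the state is sampled, although the region has arbitrarily many variables.

\begin{lemma}[Residual and cost]\label{lem:total}
Steps 1--4 return a point with $\|\nabla\cL\|\le500\sqrt M\,r^2$. The number of rounds is
\[
O\big(\ell r^{-3}+r^{-8}+r^{-12-3n/2}/(q\ell)\big).
\]
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $n\ge1$ and $1\le q\le X^{(3n-2)/18}$. For every $n_u\ge n$,
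\[
\cR_q(N,\varepsilon;n,n_u)\ \le\ C\,\min\Big\{N\varepsilon^{-3/2},\ X\,(qX^2)^{-2/(3n+34)}\Big\}.
\]
The bound is attained by a deterministic algorithm that uses only values, gradients and Hessians.
\end{theorem}

Setting $q=1$ in Theorems~\ref{thm:lower} and~\ref{thm:upper} gives the following.

\begin{corollary}[Horizon exponent]
Fix $n_x\ge2$ and $\varepsilon$. With constants depending only on these two quantities,
\[
c\,N^{1-\frac4{3n_x+10}}\ \le\ \sup_{n_u}\cR_1(N,\varepsilon;n_x,n_u)\ \le\ C\,N^{1-\frac4{3n_x+34}} .
\]
\end{corollary}

For $n_x=24$, the optimal exponent lies between $0.951$ and $0.963$, against $1$ for AOTD. Additional processors help little: within the stated ranges of $q$, halving either bound requires multiplying $q$ by more than $2^{3n_x/2}$.

\section{Conclusion}\label{sec:conclusion}

The global convergence theorem for AOTD cannot be upgraded to a horizon-independent or polylogarithmic iteration bound under its assumptions, and no other evaluation-based method admits such a bound. On the class $\cF$, with $N$ evaluations per round and unrestricted control dimension, the factor $N$ can be reduced to $N^{1-4/(3n_x)+O(n_x^{-2})}$ and no further.

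We have not determined the exact exponent, which amounts to closing the gap between $3n_x+10$ and $3n_x+34$. For $n_u=n_x$, our bounds give $1-\Theta(1/n_x)$ without the leading constant. It also remains open whether the upper bound extends to nonlinear dynamics, or can be attained with polynomial computation between rounds.

\appendix

\section{Proofs in Section \ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma \ref{lem:reduce}}

Let $Ju$ be the feasible trajectory with controls $u$. Then $\|J\|\le\sqrt2$, $GJ=0$ and $\|z-Ju\|=\|Gz\|$. Hence
\[
\nabla F(u)=J^T\nabla g(Ju)=J^T\big[\nabla_z\cL(z,\lambda)+\nabla g(Ju)-\nabla g(z)\big].
\]
Since $\nabla g$ is $1$-Lipschitz, $\|\nabla F\|\le\sqrt2(\|\nabla_z\cL\|+\|Gz\|)\le2\|\nabla\cL\|$. For the stated multipliers, $\nabla_{x_k}\cL=0$, $\nabla_\lambda\cL=0$, and $\nabla_{u_k}\cL=\nabla_ug_k-E^T\lambda_{k+1}=\nabla_{u_k}F$. \qed

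\subsection{Proof of Proposition \ref{prop:aotd}}

Write $\pi_\tau=\|\nabla\cL^\tau\|$. We have $\mathbb I\preceq GG^T\preceq2\mathbb I$. The modified Hessian has norm at most $2+\gamma_{\rm RH}$ and is at least $\gamma_{\rm RH}\mathbb I$ on the null space of $G$. The inverse KKT matrix is therefore bounded in terms of $\gamma_{\rm RH}$ alone \cite[Lemma 5.1]{NAK}, and \eqref{eq:tests} gives $\|\tilde s^\tau\|\le C\pi_\tau$.

Next, $\|\lambda\|\le\|G^T\lambda\|\le\|\nabla_z\cL\|+\sqrt N$. Applying Young's inequality to $\lambda^TGz$ and using $\eta_1\eta_2\ge8$, we obtain
\begin{equation}\label{eq:merit}
\cL_\eta\ \ge\ g(z)+\tfrac{\eta_1}4\|Gz\|^2+\tfrac{\eta_2}4\|\nabla_z\cL\|^2-2N/\eta_1 .
\end{equation}
Since $\cL_\eta(0,0)\le(1+\eta_2/2)N$, the total decrease of the merit function is at most $CN$.

\emph{Upper bound.} Assumption~\ref{as:smooth} gives $\|\nabla^2\cL_\eta\|\le C(1+\|\nabla\cL\|)$. As $\nabla\cL$ is Lipschitz, this is at most $C(1+\pi_\tau)$ along the trial segment. By \eqref{eq:tests}, backtracking stops with $\alpha^\tau\ge c/(1+\pi_\tau)$, after at most $C\log(2+\pi_\tau)$ trials. While $\pi_\tau>\varepsilon$, the merit function drops by at least
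\[
c\,\pi_\tau^2/(1+\pi_\tau)\ \ge\ c'\varepsilon^2\log(2+\pi_\tau).
\]
There are thus at most $CN/\varepsilon^2$ trials.

\emph{Lower bound.} Let $D=\sqrt{X/50}\ge1$ and $g_k=\frac12\sqrt{1+(w_k/D-1)^2}$. This problem lies in $\cF(N,1,2)$. If $w_k\le D/2$, then $|\nabla_{w_k}\cL|\ge1/(5D)$. At an $\varepsilon$-KKT point this can occur for at most $25D^2\varepsilon^2=N/2$ stages, so $\|z\|^2\ge ND^2/8$. The Armijo condition gives
\[
\sum_\tau\|\alpha^\tau\tilde s^\tau\|^2\le C\sum_\tau\alpha^\tau\pi_\tau^2\le CN .
\]
By Cauchy--Schwarz, $\|z^\tau\|^2\le C\tau N$. Hence $\tau\ge cX$. \qed

\section{Proofs in Sections \ref{sec:construction} and \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:hard}}

Let $\mathcal H=\sum_kh_k$ on feasible trajectories, so that $\nabla F=\nabla\mathcal H/C_0$. We use the following sign observation throughout. Both $\psi$ and $\chi$ are radial and nonincreasing, and every $\psi_{k,j}$ in \eqref{eq:hard} multiplies a nonpositive function. Differentiating a gate factor or $-\chi$ in a block of $u_k$ therefore contributes a nonnegative multiple of the same block of $u_k-u_k^*$. We denote such multipliers by $\nu,\nu'$.

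\emph{Step 1 (uniform bounds).} The derivatives of orders one to three of $\omega,\psi,\chi$ and $\phi_\theta$ are bounded by absolute constants in every dimension, as one sees by restricting to a line. The same is true of the first and last terms of \eqref{eq:hard}.

The chain term and $\bar\psi_k$ both have the form $r^3\sum_j\Psi_j(y_{j-1}/r,y_j/r)$. There are at most $2T$ summands, each $\Psi_j$ has bounded derivatives, and each block occurs in at most two summands. The gradient of such a sum is $O(r^2\sqrt T)=O(\sqrt r)$, its Hessian is $O(r)$, and its third derivative is $O(1)$, with absolute constants. Since $\bar\psi_k$ and $\phi_{a_{k+1}}$ are bounded, the product rule handles the third term. Finally, $h_k(0)\le7$ and
\begin{equation}\label{eq:coercive}
h_k\ \ge\ \omega(x-\sqrt r\,y_0)+r^3\sum_{j=1}^{2T}\omega(y_j/r)+4\omega(x^+)-121 .
\end{equation}
Assumption~\ref{as:smooth} follows for large $C_0$.

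\emph{Step 2 (confinement).} Let $t=\|x_k\|\ge1$. For $\|a\|\le1/2$,
\[
\frac{x_k^T\nabla\omega(x_k-a)}t\ \ge\ \frac{t-1/2}{\sqrt{1+(t+1/2)^2}}\ >\ \frac14 .
\]
The gradient of the third term of $h_{k-1}$ is $4$ times a convex combination of $\nabla\omega(x_k)$ and $\nabla\omega(x_k-a_k)$. Its radial component therefore exceeds $1$. The lever in $h_k$, when present, contributes at least $-1$, and $-\chi$ contributes a nonnegative amount. This proves Assumption~\ref{as:confine} and part (1).

\emph{Step 3 (large gradient).} If $j\ge1$ and gate $(k,j-1)$ is open, then
\begin{equation}\label{eq:link}
\nabla_{y_{k,j}}\mathcal H=r^2\nabla\omega(\xi_{k,j})+\nu\,\xi_{k,j}.
\end{equation}
Next suppose that $1\le k<N$ and all gates of stage $k-1$ are open. Put $e=x_k-a_k$ and $e'=\sqrt r\,y_{k,0}-a_k=r^{3/2}\xi_{k,0}$. Then
\[
\nabla_{x_k}\mathcal H=4\nabla\omega(e)+\nabla\omega(e-e')+\nu e,\qquad
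\nabla_{y_{k,0}}\mathcal H=\sqrt r\,\big[\nabla\omega(e'-e)+\nu'e'\big].
\]
With $s=\max\{\|e\|,\|e-e'\|\}$, it follows that
\begin{equation}\label{eq:lever}
e^T\nabla_{x_k}\mathcal H+r^{-1/2}(e')^T\nabla_{y_{k,0}}\mathcal H\ \ge\ \frac{s^2}{\sqrt{1+s^2}} .
\end{equation}

Consider the first gate $(k,j)$ of the segment, in lexicographic order, that is not open. If $j\ge1$, then \eqref{eq:link} has norm at least $r^2/\sqrt2$. If $j=0$, then stage $k-1$ is in the same segment and $s\ge\|e'\|/2>r^{3/2}/2$. The vector $(e;e'/\sqrt r)$ has norm at most $3s/\sqrt r$. By \eqref{eq:lever}, the gradient in $(x_k,y_{k,0})$ has norm at least
\[
\frac{\sqrt r}3\cdot\frac s{\sqrt{1+s^2}}\ \ge\ \frac{r^2}{3\sqrt5}\ \ge\ \frac{r^2}7 .
\]
This proves part (2).

\emph{Step 4 (uniqueness and curvature).} Coercivity follows from \eqref{eq:coercive}, so a minimizer exists. At any stationary point all gates are open, by part (2). Then \eqref{eq:link} gives $\xi_{k,j}=0$ for $j\ge1$, and \eqref{eq:lever} gives $e=e'=0$. The same equations apply at the two ends, with $e=0$ prescribed at $k=0$ and no lever at $k=N$. Hence $u=u^*$. The multiplier is unique because $G$ has full row rank.

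Near $u^*$ every gate factor equals $1$, so $\mathcal H$ is a convex function plus $\|u-u^*\|^2$. Thus $\nabla^2F(u^*)\succeq(2/C_0)\mathbb I$. Since $\|J\|^2\le2$, the reduced Hessian in an orthonormal null-space basis is at least $C_0^{-1}\mathbb I$. \qed

\subsection{Proof of Lemma \ref{lem:game}}

Fix the random seed of the algorithm and an order of the evaluations within each round. Put $Q=4qNR/K$, so that $pQ\le1/8$.

For each segment $i$, define a modified run. In its round $t$, evaluations in segment $i$ are answered from $\sum_{j<t}g_{k,j}$, and all others are answered correctly. By (G2), the evaluations chosen in round $t$ are independent of the segment's keys of level at least $t$. Call such an evaluation \emph{lucky} if it touches one of those keys.

Let $\mathcal E_i$ be the event that one of the first $\lfloor Q\rfloor$ evaluations in segment $i$ of the modified run is lucky. Whether a round-$t$ evaluation is among these is also independent of the keys of level at least $t$. By (G1), the expected number of lucky ones is at most $pQ$, so $\Pr(\mathcal E_i)\le1/8$.

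Suppose that $\mathcal E_i$ fails and that the true run makes at most $Q$ evaluations in segment $i$. We claim that the two runs agree. If they agree before round $t$, they choose the same evaluations in round $t$. Those in segment $i$ are among the first $\lfloor Q\rfloor$, so none is lucky. By (G2), all omitted terms vanish near them, and the answers agree. This proves the claim by induction. The output is round $R\le L$ and is not lucky, so it touches no key of level $L$ in segment $i$.

Fewer than $K/4$ segments receive more than $Q$ evaluations in the true run. By Markov's inequality, with probability at least $1/2$, fewer than $K/4$ of the events $\mathcal E_i$ occur. The remaining segments have the stated property. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1 (the construction is gated).} Let stage $k$ have position $s\in\{0,\dots,\ell-1\}$ in a full segment. Give $\theta_{k,j}$ the level $s(T+1)+\min\{j,T+1\}$. If $s\ge1$, give $a_k$ the level $s(T+1)$. Thus $L=\ell(T+1)$. An evaluation at stage $k$ touches $\theta_{k,j}$ if $\|\xi_{k,j}\|\le2$, and touches the key $a_k$ if $\|\xi_{k,0}\|\le2$. By separation, it can do so for at most one value of each key. By \eqref{eq:codes}, (G1) holds with
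\[
p=2\cdot10^nT^{-n/2}\ \ge\ 1/|\mathcal A|+2T/|\Theta| .
\]

For (G2), assign each term with a factor $\psi_{k,j}$ to the level of the key of that gate. Assign the ungated terms, and the term with $\psi_{k,0}\equiv1$, to level $0$. Each of these terms involves keys at most one level higher. Assign $-\chi(u-u_k^*)$ to level $(s+1)(T+1)$; it involves no key of higher level. On its support $\|u-u_k^*\|\le1$, so some $j>T$ has $\|y_j-r\theta_{k,j}\|\le T^{-1/2}\le r$. Every point of the support therefore touches a key of that level, and (G2) holds.

\emph{Step 2 (parameters).} Set
\[
T_0=\max\{\varepsilon^{-3/2},\,(qX^2)^{6/(3n+10)}\}.
\]
The bound to be proved is $cXT_0^{-1/3}$, and the hypothesis on $q$ gives $T_0\le X^{3/4}$. Let $C_1=392C_0^2$ and $T=\lfloor(2C_1)^{-3/4}T_0\rfloor$. If $T=0$, then $X\le C$, and the claim follows from $\cR_q\ge1$. Otherwise $T\asymp T_0$. Put
\[
K=\lfloor C_1\varepsilon^2T^{4/3}\rfloor+1,\qquad \ell=\lfloor N/K\rfloor .
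\]
Then $K\le\lfloor N/2\rfloor+1\le N$. Also $K\asymp\varepsilon^2T_0^{4/3}$, because $\varepsilon^2T_0^{4/3}\ge1$. For the first $K$ segments we obtain
\[
L\ge cXT_0^{-1/3},\qquad
\frac K{32pqN}\ \ge\ c\,\frac{T_0^{4/3+n/2}}{qX}\ \ge\ cXT_0^{-1/3},
\]
where the last step uses $T_0^{(3n+10)/6}\ge qX^2$.

\emph{Step 3 (conclusion).} If $R\le cXT_0^{-1/3}$, Lemmas~\ref{lem:game} and~\ref{lem:hard} show that, with probability at least $1/2$, the output satisfies
\[
\|\nabla F\|^2\ \ge\ \frac K2\cdot\frac{r^4}{49C_0^2}\ >\ 4\varepsilon^2 .
\]
By Lemma~\ref{lem:reduce}, it is then not an $\varepsilon$-KKT point. Averaging over the keys gives one problem on which the algorithm fails with probability at least $1/2$. Finally, $n_u=2n+2Tm\le CX^{3/4}\log(2X)$. \qed

\subsection{Proof of Theorem \ref{thm:small}}

Set $r=\min\{\varepsilon^{1/3},(qX^2)^{-1/(n+12)}\}$, so that the bound to be proved is $cXr^6$. Draw $a_1,\dots,a_N$ independently and uniformly from a $5r$-separated subset of $\frac12\mathbb B$ with at least $(10r)^{-n}$ points. Cut the horizon into segments of length $\ell$. Let $\omega_r(u)=r\,\omega(u/r)$ and
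\[
h_k(x,u)=r^3\Big[\omega_r(u)+\psi_k(x)\big(\omega_r(u-a_{k+1})-\omega_r(u)-1\big)\Big].
\]
Here $\psi_k\equiv1$ if $k$ starts a segment, and $\psi_k(x)=\psi((x-a_k)/r)$ otherwise. The factor multiplying $\psi_k$ lies in $[-\frac32,-\frac12]$, and the derivatives of $h_k$ of order $j=1,2,3$ are $O(r^{3-j})$. Thus $g_k=(h_k+2)/C_0$ satisfies Assumption~\ref{as:smooth} for large $C_0$. The gradient $\nabla_{x_k}F$ is a nonnegative combination of $x_k$ and $x_k-a_k$, which gives Assumption~\ref{as:confine}.

If stage $k$ has position $s$ in its segment, assign $a_{k+1}$ to that segment, with level $s+1$. It is touched by evaluations at stage $k$ with $\|u-a_{k+1}\|\le2r$. If stage $k+1$ is in the same segment, it is also touched by evaluations there with $\|x-a_{k+1}\|\le2r$. Then (G1) and (G2) hold with $L=\ell$ and $p=2(10r)^n$.

In a segment whose last key is untouched by the output, take the first $k$ for which $\xi=(u_k-a_{k+1})/r$ has norm greater than $1$. Then $\psi_k(x_k)=1$, so $C_0\nabla_{u_k}F=r^3\nabla\omega(\xi)+\nu\xi$ with $\nu\ge0$. This vector has norm at least $r^3/\sqrt2$.

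Take $K=\lfloor16C_0^2\varepsilon^2r^{-6}\rfloor+1\asymp\varepsilon^2r^{-6}$. Then $K/2$ such segments force $\|\nabla F\|>2\varepsilon$. If $K>N$, then $Xr^6\le C$ and there is nothing to prove. Otherwise set $\ell=\lfloor N/K\rfloor$. We have $L\ge cXr^6$ and
\[
K/(32pqN)\ \ge\ c\,r^{-6-n}/(qX)\ \ge\ cXr^6 .
\]
Lemmas~\ref{lem:game} and~\ref{lem:reduce} finish the proof as before. \qed

\section{Proofs in Section \ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:cert}}

Assume $\gamma=\|\nabla_\cV F_I(v)\|>0$, and move a distance $r^2$ along $-\nabla_\cV F_I(v)$. Since $\|\nabla^2F_I\|\le2$, this lowers $F_I$ by at least $r^2\gamma-r^4$. Now project the states radially onto $\mathbb B$, one at a time. This does not increase the distance to $v$. It does not increase $F_I$ either, by Assumption~\ref{as:confine}, because the variables in $\cV$ occur only in $I$. Call the resulting path $v'$.

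Let $\rho_k=\|z_k(v)-s_k\|$ and $d_k=\|z_k(v')-z_k(v)\|$. Then $\|\rho\|_3\le A^{1/3}r$ and $\|d\|_3\le\|d\|_2\le\sqrt2r^2\le r$. In particular $\rho_k+d_k\le1$, so the models are finite between $v$ and $v'$. By \eqref{eq:model} and H\"older's inequality,
\[
\big|(\mathsf m-F_I)(v')-(\mathsf m-F_I)(v)\big|
\le7\sum_k(\rho_k+d_k)^2d_k\le7\|\rho+d\|_3^2\|d\|_3\le40Ar^4 .
\]
Therefore $-2r^4\le\mathsf m(v')-\mathsf m(v)\le-r^2\gamma+r^4+40Ar^4$, and $\gamma\le43Ar^2$. \qed

\subsection{Proof of Lemma \ref{lem:net}}

Consider all choices of centers and of path variables, other than the outer state, for which the sum in \eqref{eq:table} is finite. They form a nonempty compact set that does not depend on $x$. This gives attainment and continuity.

Write $W=V_b^1$. For each $x$, fix a minimizing choice, and let $\varphi_x$ be its model value as a function of the outer state. Then $\varphi_x\ge W$ on $\mathbb B$, with equality at $x$. Only one stage involves the outer state, and $\rho\le3$ there. Hence $\|\nabla\varphi_x\|\le64$ and $\|\nabla^2\varphi_x\|\le1+6\cdot3<20$.

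Put $\sigma(x)=\nabla\varphi_x(x)$ and $\zeta(x)=21x-\sigma(x)$. For $d=x-x'$ we have
\[
\varphi_{x'}(x)\le W(x')+\sigma(x')^Td+10\|d\|^2,\qquad
W(x')\le W(x)-\sigma(x)^Td+10\|d\|^2 .
\]
Adding these gives
\[
0\le\varphi_{x'}(x)-W(x)\le(\zeta(x)-\zeta(x'))^Td-\|d\|^2 .
\]
Consequently,
\begin{equation}\label{eq:minty}
\|d\|\le\|\zeta(x)-\zeta(x')\|,\qquad
\varphi_{x'}(x)\le W(x)+\|\zeta(x)-\zeta(x')\|^2 .
\end{equation}

Choose $Y_b$ maximal among sets whose $\zeta$-values are pairwise more than $r^{3/2}$ apart. Since $\|\zeta\|\le85$, a volume comparison gives $|Y_b|\le(171r^{-3/2})^n$. Given $x$, maximality provides $x'\in Y_b$ with $\|\zeta(x)-\zeta(x')\|\le r^{3/2}$. Let $v'$ be the chosen path for $x'$, and obtain $v$ from it by moving the outer state to $x$. Then $v\in\cP_b(x)\subset\cP_{b+1}(x)$. Using the new centers $z_k(v')\in S_{k,b+1}$, then \eqref{eq:model} and \eqref{eq:minty}, we get
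\[
V_{b+1}^2(x)\le F_I(v)+\tfrac{13}6\|d\|^3\le\varphi_{x'}(x)+3r^{9/2}\le W(x)+4r^3 . \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:stop}}

Move the outer state of $\bar v$ from $0$ to $x$, and keep the centers on $\bar v$. By \eqref{eq:model},
\[
V_1^2(x)+r^4\le F_I(\bar v)+1+\tfrac{13}6+r^4<F_I(\bar v)+5 .
\]
Acceptance and $Br^4\ge7$ give $V_B^2(x)+Br^4>F_I(\bar v)+5$. Hence every minimizer $b$ is less than $B$.

Let $\Delta$ be the displacement of a minimizer of $V_b^2(x)$. The same path and centers have model value $V_b^2(x)-\Delta$ when $\kappa=1$. By the optimality of $b$ and Lemma~\ref{lem:net},
\[
V_b^2(x)\le V_{b+1}^2(x)+r^4\le V_b^1(x)+5r^3\le V_b^2(x)-\Delta+5r^3 .
\]
Thus $\Delta\le5r^3$. \qed

\subsection{Proof of Lemma \ref{lem:total}}

\emph{Step 1 (residual inside a window).} The pieces agree at the gap ends by construction, and at the knots by \eqref{eq:pinned}. They therefore form one feasible trajectory $v$.

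Fix the window $[n_i,n_{i+1})$, which consists of a gap and at most two half-zones. Use the centers of the last descent step on the gap, and the minimizing centers on the half-zones. By Lemma~\ref{lem:stop}, the total displacement is at most $11r^3$. Let $\cV_i$ contain all variables of the gap, including its end states other than $x_0$. For each half-zone, with selected overlap $b<B$, add the variables that \eqref{eq:pinned} does not fix at overlap $b+1$. These variables occur only in the window.

Let $v'$ differ from $v$ only in $\cV_i$. On a half-zone, $v$ has model value $V(x)-br^4$, where $x$ is its outer state. The restriction of $v'$ lies in $\cP_{b+1}(x')$ for some $x'$, and $S_{k,b}\subset S_{k,b+1}$. Its model value is therefore at least
\[
V_{b+1}^2(x')\ \ge\ V(x')-(b+1)r^4 .
\]
The last descent step minimized the sum of the gap models and the end costs. Hence $\mathsf m(v')\ge\mathsf m(v)-2r^4$ on the window, and Lemma~\ref{lem:cert} gives $\|\nabla_{\cV_i}F\|\le473r^2$.

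\emph{Step 2 (residual near a knot).} Every remaining variable is interior to a zone, and occurs only in stages where $z_k(v)=z_k(\bar v)$. This includes the knot state, since $b<B$ on both sides. The gradient in these variables thus equals that of the reference path. Apply Lemma~\ref{lem:cert}, with $A=1$, to the descent step that produced $\bar v$. It bounds this gradient by $43r^2$ in each zone. Altogether,
\[
\|\nabla\cL\|^2=\|\nabla F\|^2\le M(473^2+43^2)r^4\le500^2Mr^4 .
\]

\emph{Step 3 (rounds).} The cost of a reference path starts at most $2B$, stays nonnegative, and never increases under \textsc{Descend}. Each rejection lowers it by at least $1$, since the models bound the true cost from above and resetting the outer state costs at most $1$. Each zone therefore makes at most $2B+1$ attempts.

Give each zone $q\ell\ge2B$ evaluations per round. By \eqref{eq:descend}, all its reference descents together take $O(Br^{-3})$ rounds. Its boundary responses form $O(B^2)$ batches of $O(Br^{-3n/2})$ evaluations, which take $O(B^2+B^3r^{-3n/2}/(q\ell))$ rounds.

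On each gap, the initial value of $\Phi$ is $O(\ell)$, because $V(0)\le F_I(\bar v)+r^4\le2B+1$. One round evaluates all gaps, so their descents take $O(\ell r^{-3})$ rounds. Substituting $B\asymp r^{-4}$ gives the stated total. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

First run \textsc{Descend} from zero on the whole horizon, with zero end costs and scale $\sqrt{\varepsilon/43}\le1/5$. By \eqref{eq:descend} and Lemmas~\ref{lem:cert} and~\ref{lem:reduce}, this yields an $\varepsilon$-KKT point in $O(N\varepsilon^{-3/2})$ rounds.

For the second bound, set
\[
r=(qX^2)^{-2/(3n+34)},\qquad M=\big\lfloor\varepsilon^2/(500r^2)^2\big\rfloor .
\]
We must show that $O(Xr)$ rounds suffice. If $r>1/5$ or $M\le1$, then $\sqrt\varepsilon\le Cr$. In that case $N\varepsilon^{-3/2}=X\sqrt\varepsilon\le CXr$, and the first bound applies.

Otherwise, use Steps 1--4. The hypothesis on $q$ gives $r^{-9}\le X$. Hence
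\[
N/M\ \ge\ 500^2Xr^4\ \ge\ 500^2r^{-5}\ \ge\ 2B+2,
\]
so $\ell>2B$ and $\ell\asymp Xr^4$. By Lemma~\ref{lem:total}, the residual is at most $\varepsilon$, and the number of rounds is
\[
O\big(Xr+r^{-8}+r^{-16-3n/2}/(qX)\big).
\]
The second term is at most $Xr$ because $r^{-9}\le X$. The third equals $Xr$ because $r^{-17-3n/2}=qX^2$. \qed

\end{document}
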